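# Learning Bounded Context Grammars with Characteristic Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto stated that parenthesis languages can be learned in polynomial time from characteristic examples and membership queries, and asked whether other context-free classes can be learned in the same way. We prove that the parentheses can be dispensed with. Call an unambiguous grammar *k-local* if its phrases are recognizable from $k$ letters of context on each side. From examples of total length $n$ which together use every rule, our deterministic algorithm exactly learns the language of any $k$-local grammar in time $n^{O(k+1)}$. It uses no equivalence queries and no structural information. The case $k=0$ contains Sakamoto's class and all unambiguous NTS grammars. The case $k=1$ covers all operator precedence languages, with the precedence relations unknown. We also prove that the exponent must grow linearly with $k$, and that unambiguity cannot be dropped.

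## 1 Introduction

Angluin [Ang81] showed that membership queries suffice to learn a regular language when the learner holds examples which exercise every live transition of its automaton. Sakamoto [Sak95] introduced the corresponding model for context-free grammars and applied it to the backwards-deterministic parenthesis grammars of McNaughton [McN67]. Besombes and Marion [BM04] treated all regular tree languages. In these settings the shape of a derivation is visible in each example. Tajima, Tomita, Wakatsuki and Terada [TTWT04] dealt with hidden derivations for simple deterministic grammars, a class which does not contain the parenthesis grammars.

Other classes have been learned with other resources. Clark [Cla10] learns congruential grammars with membership and equivalence queries. Jia and Tan [JT24] use both kinds of queries to learn certain visibly pushdown languages whose brackets are not known in advance. Unambiguous NTS grammars [Cla06] and their extension by bounded contexts [LI10] are approximately learnable under restricted distributions.

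In this paper we stay in Sakamoto's model and learn all $k$-local grammars exactly. They include the bounded context grammars of Floyd [Flo64]. For fixed $k$ the time is polynomial, with no restriction on the alphabet or on the length of rules. To our knowledge, no such result was known even for unambiguous NTS grammars or for operator precedence grammars.

Our algorithm never determines the derivation trees of the examples. It finds out which short concatenations of their substrings are interchangeable in every context. The main step, Lemma 6, shows that if some conjectured replacement is wrong, then one fails in a context to which no conjectured replacement applies. On these contexts the target behaves like a small two-tape automaton, even while the conjectures are wrong.

Three ideas are taken from earlier work. Deleting refuted candidates follows Ishizaka [Ish90]. Finding useful queries by testing the learner's own hypotheses for equivalence is due to Tajima et al. [TTWT04]. Reading irreducible contexts with a one-turn machine comes from decision procedures for *given* NTS and congruential grammars [Sén85, AB92, KK18].

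In Section 3 we define the class and prove two lower bounds. Section 4 describes the algorithm, and Section 5 proves the main result, Theorem 2.

## 2 Preliminaries

A *grammar* is a context-free grammar $G=(N,\Sigma,P,I)$ with a set $I$ of start symbols. We assume that $L(G)\neq\emptyset$, that no symbol is useless, and that no right side is empty. A grammar is *backwards-deterministic* if distinct rules have distinct right sides. In a *parenthesis grammar* every right side is $(w)$ with $w$ free of parentheses.

Fix $k\ge 0$ and a letter $\#\notin\Sigma$. A *sentence* is a string $\#^kw\#^k$ with $w\in L(G)$. Sentential forms are padded in the same way. One membership query decides whether a string is a sentence. We write $x\equiv y$ if, for all strings $u$ and $v$, the string $uxv$ is a sentence exactly when $uyv$ is. This relation is a congruence.

Consider a derivation tree of a sentence. A *phrase* is a node of the tree, possibly a leaf. A *segment* is the root or a nonempty sequence of consecutive siblings. We identify both with the intervals of the sentence which they cover. Two phrases are disjoint or nested. A segment of two or more letters is the union of two adjacent shorter segments. For a segment $X$, let $X^+$ be the interval $X$ extended by $k$ letters on each side. Thus $X^+$ is the whole sentence when $X$ is the root.

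A *deterministic two-tape automaton* reads two one-way tapes with end markers. Its state determines which tape is read next, and it accepts only after reading both tapes completely. We use two published facts.

1. Equivalence of deterministic two-tape automata is decidable in polynomial time [FG82].
2. Two inequivalent such automata differ on a pair of strings whose total length is at most their total number of states ([HK91]; see also [Wor13, Theorem 2]).

**Lemma 1** In polynomial time one can decide whether two deterministic two-tape automata are equivalent and, if they are not, find a pair on which they differ. The alphabet may be part of the input.

*Proof.* Encode the letters by binary strings of equal length, and reject inputs which are not encodings. We can restrict both automata to inputs with prescribed lengths and prescribed prefixes. This preserves determinism and increases the size polynomially. By the two facts, we find lengths for which the restricted automata differ, if there are any. We then extend the prefixes one bit at a time, keeping the restricted automata inequivalent. □

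## 3 Characteristic Examples for Local Grammars

### 3.1 Definitions and proposition

**Definition 1** A finite set $W\subseteq L(G)$ is a *set of characteristic examples* for $G$ if every rule of $G$ occurs in a derivation tree of some member of $W$.

In [Sak95] the teacher divides $G$ into at most $|P|$ subgrammars and supplies, for each of them, one string which uses all its rules. These strings satisfy Definition 1.

**Definition 2** A grammar is *$k$-local* if it is unambiguous and has the following property. Let $uaxbv$ and $u'axbv'$ be sentences with $|a|=|b|=k$. If the displayed $x$ is a phrase labeled $A$ in the first, then it is a phrase labeled $A$ in the second.

This is a version, for terminal strings only, of the conditions in [Flo64] and [LI10].

**Proposition 1** Backwards-deterministic parenthesis grammars and unambiguous NTS grammars are 0-local. Backwards-deterministic operator precedence grammars without rules $A\to B$ $(B\in N)$ are 1-local. Grammars of bounded context $k$ are $k$-local.

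*Proof.* In an NTS grammar, if $A\Rightarrow^*x$ and $uxv$ is a sentential form, then so is $uAv$. Together with unambiguity this gives 0-locality.

Bounded context $k$ means that the grammar is unambiguous and satisfies the following condition. If $\alpha\beta\gamma$ occurs in a sentential form, where $|\alpha|=|\gamma|=k$ and $\beta$ is the string of children of a node labeled $A$, then this holds at every occurrence of $\alpha\beta\gamma$ in a sentential form. In the situation of Definition 2, reduce $x$ to $A$ in the first sentence, one rule at a time. Each step and its context lie in the part which stems from $axb$. Hence the same steps can be made in the second sentence.

A backwards-deterministic parenthesis grammar has bounded context 0, because an innermost pair of parentheses always delimits a right side. In an operator precedence grammar without rules $A\to B$, a substring $\beta$ is a string of children exactly when its neighbors are terminals $a,b$ and its terminals $d_1,\dots,d_r$ $(r\ge1)$ satisfy $a\lessdot d_1\doteq\dots\doteq d_r\gtrdot b$ [Flo63]. Backwards-determinism fixes the label, so the grammar has bounded context 1. □

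Every operator precedence language without the empty string has a grammar of the above form [Fis69]. Moreover, the grammar $S\to aSa\mid aba$ is 0-local, while its language is not an operator precedence language, even of higher order [CP17, proof of Theorem 4.5]. So already the case $k=0$ goes well beyond parenthesis languages.

### 3.2 Lower bounds

We show that both conditions in Definition 2 are needed. As in [Ang81], we hide one string from the learner. Here it must also stay hidden when every rule is exhibited.

**Theorem 1** Consider deterministic learners with characteristic examples and membership queries.

1. For $k\ge3$ and $s\ge2$, learning $k$-local grammars from examples of total length at most $24ks$ requires at least $s^{k-2}-1$ queries in the worst case.
2. If ambiguity is allowed, and "phrase" in Definition 2 refers to some derivation tree, then already for $k=0$ examples of total length $4m$ may leave at least $2^m-5$ queries necessary, for every $m\ge3$.

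*Proof.* In each part we construct grammars $G_w$ with a common set of characteristic examples. Their languages are obtained from one language $L_0$ by removing one string each, a different string for each $w$. If the queries are answered according to $L_0$, each query excludes at most one grammar. The learner must exclude all but one.

(1) Let $m=k-2$ and $w\in\{1,\dots,s\}^m$. The grammar $G_w$ has the start symbol $S$ and nonterminals $A_{i,p,q}$ for $0\le i\le m$ and $p,q\in\{0,1\}$. Its rules are

$$S\to e_{i,p}A_{i,p,q},\qquad A_{i,p,q}\to f_{i,q},\qquad S\to{\vdash}A_{0,q,q},\qquad A_{m,1-q,q}\to{\dashv},$$

and, for $1\le i\le m$ and $1\le a\le s$,

$$A_{i-1,p,q}\to aA_{i,p,q}\ \text{ if }a=w_i,\qquad A_{i-1,p,q}\to aA_{i,0,q}\ \text{ if }a\ne w_i.$$

The index $q$ is constant along a derivation, and a string has at most one derivation for each $q$. If the string ends in a letter $f_{i,q}$, this letter determines $q$. Suppose it ends in $\dashv$ and has the appropriate length. Unless it is ${\vdash}w{\dashv}$, the two attempted derivations reach level $m$ with the same $p$, so exactly one succeeds. For ${\vdash}w{\dashv}$ both arrive with $p=q$ and fail. Hence $G_w$ is unambiguous, and $L(G_w)=L_0-\{{\vdash}w{\dashv}\}$ with $L_0$ independent of $w$.

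All generated strings have length at most $k$. A phrase with its context therefore determines the sentence and its own position, so $G_w$ is $k$-local. The strings

$$e_{i-1,p}\,a\,f_{i,q},\qquad e_{i,p}f_{i,q},\qquad {\vdash}f_{0,q},\qquad e_{m,p}{\dashv}$$

use all the rules of every $G_w$. Their total length is $12ms+8m+16\le24ks$.

(2) Identify a string $a_{1,b_1}\cdots a_{m,b_m}$ with the bit string $b_1\cdots b_m$. For $w\in\{0,1\}^m$ take the start symbol $A_{1,m}$ and the rules

$$A_{i,i}\to a_{i,1-w_i},\qquad A_{i,j}\to a_{i,b}A_{i+1,j}\mid A_{i,j-1}a_{j,b}\quad(i<j,\ b\in\{0,1\}).$$

Then $A_{i,j}$ generates the strings on positions $i,\dots,j$ which differ from $w$ there. Every occurrence of such a string in a sentence is a phrase labeled $A_{i,j}$ in some tree. The language is $\{0,1\}^m-\{w\}$.

The two constant and the two alternating bit strings show all four patterns at any two adjacent positions. They are therefore characteristic examples for each of the other $2^m-4$ choices of $w$. □

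The argument for part 1 also applies after enclosing every right side in parentheses. So backwards-determinism cannot be weakened to unambiguity even in Sakamoto's original setting.

## 4 Learning Algorithm

From now on $G$ is an unknown $k$-local grammar. The learner receives $k$ and a set $W$ of characteristic examples of total length $n$. We may assume $n\ge2$. Put

$$c=2k+6.$$

The algorithm keeps a set $R$ of conjectured replacements. A procedure $\mathcal M$ learns the target on contexts which $R$ cannot shorten. The main procedure $\mathcal L$ uses the result to delete a wrong replacement. When none is left, it turns $R$ into a grammar.

**Example 1** Let $S\to(A)\mid(B)\mid(Ad)$, $A\to(a)$ and $B\to(b)$. The inner phrases of $((a))$ and $((b))$ can be exchanged, although their labels differ and $(a)\not\equiv(b)$. Thus the single exchange test of [Sak95, Lemma 5] does not suffice, and further contexts must be searched for. We do not use that lemma.

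### 4.1 Membership queries for token words

**Definition 3** A *token* is $\#$ or a nonempty substring of an example. A *token word* is a finite sequence $z$ of tokens, and $|z|$ is the number of its tokens.

Every letter of $\Sigma$ is a token, and so is every nonempty piece of a token. When we call a token word a sentence, or apply $\equiv$ to it, we mean the string which it spells. A *factor* of a token word consists of consecutive whole tokens.

**Definition 4** A *contraction* is a pair $u\to v$ of token words with $1\le|v|<|u|\le c$. It is *sound* if $u\equiv v$. A set $R$ of contractions is *admissible* if it contains every sound contraction.

Fix a set $R$. A *redex* in a token word is a contraction of $R$ together with an occurrence of its left side as a factor. It is sound if the contraction is. A token word without a redex is *irreducible*.

**Definition 5** A *configuration* is a triple $(l,y,r)$ of token words, where $l$ and $r$ are irreducible and $1\le|y|\le7c$. Its *value* is 1 if $lyr$ is a sentence, and 0 otherwise. Its *view* is $(\lambda,y,\rho)$, where $\lambda$ consists of the last $\min(c,|l|)$ tokens of $l$ and $\rho$ of the first $\min(c,|r|)$ tokens of $r$.

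**Definition 6** An *instruction* consists of a view $(\lambda,y,\rho)$ and an action for the configurations with that view. An action is of one of two kinds.

- An *answer* is 0 or 1. It is *wrong* at a configuration if it differs from the value.
- A *move* is a triple $(i,j,y')$ with $0\le i\le|\lambda|$, $0\le j\le|\rho|$, $i+j\ge1$ and $1\le|y'|\le7c$. It deletes the last $i$ tokens of $l$ and the first $j$ tokens of $r$, and replaces $y$ by $y'$. It is *wrong* at a configuration if it changes the value.

An instruction is *correct* if it is wrong at no configuration with its view.

### 4.2 Procedure $\mathcal M$ for irreducible contexts

A set $T$ of instructions is *closed* if every application of a move of $T$ gives a configuration whose view has an instruction in $T$. This can be checked on the configurations with $|l|,|r|\le2c$. Every set has a largest closed subset, which is obtained by repeatedly deleting offending moves.

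Given a closed set $T$, choose one instruction for each view which has any. From a configuration $C$ with such a view, follow the chosen instructions. Every move shortens $lr$, so this run ends with an answer, denoted $h(C)$. If $\tau\in T$ has the view of $C$, let $h_\tau(C)$ be the answer of the run which uses $\tau$ first and the chosen instructions afterwards.

```
Procedure M
Input:  a set R of contractions
Output: instructions defining a function h
begin
  T := the set of all instructions;
  repeat
    T := the largest closed subset of T;
    choose instructions from T, defining h;
    if h(C) ≠ h_τ(C) for some τ in T and some C with the view of τ
    then query the values of all configurations in these two runs;
         delete from T an instruction which is wrong in one of them
    else return h
end
```

A wrong instruction exists in the *then* branch, since otherwise both runs would answer with the value of $C$.

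### 4.3 Procedure $\mathcal L$ and the output grammar

```
Procedure L
Input:  k and a set W of characteristic examples
Output: a context-free grammar
begin
  R := the set of all contractions;
  repeat
    h := M(R);
    if a contraction of R turns some y with |y| ≤ 5c into y',
       and h(l,y,r) ≠ h(l,y',r) for some irreducible l and r
    then delete this contraction from R
    else return H(R)
end
```

Lemma 8 explains how the tests in the two procedures are carried out.

It remains to define $H(R)$. Let $\mathrm{first}(x)$ and $\mathrm{last}(x)$ be the prefix and the suffix of $x$ of length $k$. The nonterminals are the tuples $\langle a,t,b,e\rangle$, where $t\ne\#$ is a token and $a,b,e\in(\Sigma\cup\{\#\})^k$. The rules are

$$\langle a,t,b,\mathrm{last}(at)\rangle\to t$$

and, whenever $at_1t_2b\to atb$ belongs to $R$,

$$\langle a,t,b,e\rangle\to\langle a,t_1,\mathrm{first}(t_2b),e'\rangle\,\langle e',t_2,b,e\rangle\qquad\text{for all }e,e'.$$

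In this contraction $a$ and $b$ are spelled with one-letter tokens. The start symbols are the $\langle\#^k,t,\#^k,e\rangle$ with $t\in L(G)$, which are found by membership queries.

## 5 Correctness and Complexity

**Lemma 2** Let a segment of a sentence have the label string $\alpha$ and the yield $x$. Let $a$ and $b$ be the $k$ letters before and after it. Then $\alpha$ derives a token, and $axb\equiv ax'b$ for every terminal string $x'$ derived from $\alpha$.

*Proof.* The string $\alpha$ is the left side of a rule or a substring of a right side. That rule is used in an example, so $\alpha$ derives a token.

For the second assertion we replace the yields of the nodes one at a time. Each intermediate string is a sentence, and the context of each node stays within the part which stems from $axb$. So we may assume that $\alpha$ is one nonterminal $A$. Each of $x$ and $x'$ then occurs in some sentence as a phrase labeled $A$ between $a$ and $b$. If $uaxbv$ is any sentence, locality makes its $x$ a phrase labeled $A$, and hence $uax'bv$ is a sentence. The converse is symmetric. □

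In Lemmas 3 to 6, the set $R$ is admissible. It may contain unsound contractions.

**Lemma 3** Let the token word $z$ be a sentence, and let $f$ be a factor of $z$ without a sound redex. Every segment $X$ with $X^+$ inside $f$ meets at most three tokens. In particular, a sentence without a sound redex has at most $2k+3$ tokens.

*Proof.* Take a shortest counterexample $X$. It is the union of two shorter segments, so it meets at most six tokens. Hence the tokens which meet $X^+$ form a factor $u$ of $f$ with $|u|\le c$.

At least four tokens meet $X$. Replace them by the piece of the first one before $X$, a token for $X$ given by Lemma 2, and the piece of the last one after $X$, omitting empty pieces. This turns $u$ into a shorter nonempty word $v\equiv u$. So $f$ has a sound redex, a contradiction. For the last assertion take $X$ to be the root. □

Call an occurrence of a string a *pattern* if that string is the content of $X^+$ for a phrase $X$ of some sentence. By locality, every pattern in a sentence is $X^+$ for a phrase $X$ of that same sentence.

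**Lemma 4** There is a closed set $T^*$ of correct instructions which has an instruction for every view $(\lambda,y,\rho)$ with $|y|\le5c$.

*Proof.* Call a view $(\lambda,y,\rho)$ *good* if there is a token word $w=p\,y_0\,q$ with $1\le|y_0|\le5c$ such that:

1. $w\equiv y$, and $\lambda p$ and $q\rho$ are irreducible.
2. If $p$ is nonempty, some pattern in $w$ meets both $y_0$ and the first token of $p$. If $q$ is nonempty, some pattern in $w$ meets both $y_0$ and the last token of $q$.

A view with $|y|\le5c$ is good, with $w=y_0=y$. It suffices to give, for each good view, a correct answer or a correct move which leads only to good views.

If $\lambda$ and $\rho$ are empty, only one configuration has this view, and we answer with its value. If no configuration with this view has value 1, we answer 0. Otherwise fix a configuration $(l,y,r)$ with this view and value 1. Then $lr$ is nonempty, and

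$$z=l\,p\,y_0\,q\,r$$

is a sentence. The word $lp$ is irreducible, because a redex in it would lie in $l$ or in $\lambda p$. Likewise $qr$ is irreducible.

*Extending $w$.* Call a phrase $X$ of $z$ *central* if $X^+$ meets $y_0$. Take a lowest central phrase $X$ such that $X^+$ is not inside $w$. There is one, since the root has both properties. We claim that $X^+$ meets at most $c$ tokens of $l$ and at most $c$ tokens of $r$.

If $X$ is a leaf, then $X^+$ has only $2k+1$ letters. Otherwise $X^+$ is the union of the intervals $Y^+$ over the children $Y$ of $X$, so some child is central. Let $Y$ be the first central child. By the choice of $X$, the interval $Y^+$ is inside $w$. The children before $Y$, if any, form a segment $Z$ with $Z^+$ inside $lp$. By Lemma 3, $Z$ meets at most three tokens. Hence $X^+$ meets at most $k+3$ tokens of $l$. The right side is symmetric, and the claim follows.

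Let $X^+$ meet exactly the last $i$ tokens of $l$ and the first $j$ tokens of $r$. Then $i\le|\lambda|$, $j\le|\rho|$ and $i+j\ge1$. Adding these tokens to $w$ gives a word $w'=p'y_0q'$. It satisfies condition 2: on a side which has grown we use the pattern $X^+$, and on any other side the old pattern.

*Shortening $w'$.* Condition 2 for $w'$ involves at most two patterns. They are of the form $X_1^+$ and $X_2^+$ for phrases of $z$. If these phrases are nested, keep only the outer one. We spell $w'$ anew as follows.

- Each of the at most two disjoint phrases is replaced by a token, using Lemma 2.
- Each other letter of the patterns becomes a token by itself. There are at most $4k$ such letters.
- The remaining letters lie in $y_0$ or in the first or last token of $w'$. Removing two intervals from these at most $5c+2$ tokens leaves at most $5c+4$ pieces, and each piece is a token.

The result $y'$ has at most $5c+4k+6\le7c$ tokens. Each replaced phrase has $k$ letters of the current word on both sides, so $y'\equiv w'$.

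*The move.* We choose $(i,j,y')$. Suppose it takes an arbitrary configuration $(l_1,y,r_1)$ with the given view to $(l_2,y',r_2)$. Then

$$l_1\,y\,r_1\equiv l_1\,w\,r_1=l_2\,w'\,r_2\equiv l_2\,y'\,r_2,$$

so the move is correct. The words $l_2p'=l_1p$ and $q'r_2=qr_1$ are irreducible, as above. Hence $w'$ shows that the new view is good. □

**Lemma 5** The procedure $\mathcal M$ terminates, and its output $h$ gives the value of every configuration $(l,y,r)$ with $|y|\le5c$.

*Proof.* Every round but the last deletes an instruction. Since $T^*$ is closed and its instructions are correct, $T^*\subseteq T$ holds throughout. At termination, therefore, $h(C)=h_\tau(C)$ for every $\tau\in T^*$ and every $C$ with the view of $\tau$.

We show by induction on $|l|+|r|$ that $h(C)$ is the value of each such $C=(l,y,r)$. If $\tau$ is an answer, this is its correctness. If $\tau$ moves $C$ to $C'$, then $h(C)=h(C')$. The configuration $C'$ has the same value as $C$, and its view has an instruction in $T^*$. So the induction hypothesis applies. □

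The next lemma shows that irreducible contexts are enough to expose an error in $R$.

**Lemma 6** Suppose that $R$ contains an unsound contraction. Then some contraction of $R$ turns a word $y$ with $|y|\le5c$ into a word $y'$ such that, for some irreducible $l$ and $r$, exactly one of $lyr$ and $ly'r$ is a sentence.

*Proof.* Call a redex of a token word *bad* if applying it changes whether the word is a sentence. Since every letter is a token, some token word has a bad redex. Let $z$ be one with the fewest tokens, and let $x$ be a bad redex of $z$.

Let $t$ be a redex of $z$ disjoint from $x$. Write $z_x$, $z_t$ and $z_{xt}$ for the results of applying $x$, $t$ and both. The shorter words $z_x$ and $z_t$ have no bad redex. Hence $z_x$, $z_{xt}$ and $z_t$ are all sentences or all non-sentences, and $z$ is of the opposite kind. In particular, $t$ is bad. The same argument shows that any redex disjoint from any bad redex of $z$ is bad.

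We claim that fewer than $c$ tokens separate $x$ and $t$. Suppose otherwise. Since both are bad, we may assume

$$z=u\,x\,m\,t\,v,\qquad |m|\ge c.$$

Let $x'$ and $t'$ be the right sides of the two contractions. A sound redex is not bad, so it would have to overlap both $x$ and $t$. This is impossible for a factor of at most $c$ tokens. Thus $z$ has no sound redex, and by Lemma 3 it is not a sentence. Consequently $z_x$, $z_t$ and $z_{xt}$ are sentences.

Choose a token of $m$ with at least $k+2$ tokens of $m$ on each side, and a letter position $\pi$ in that token. It is a leaf in each of the three sentences.

In $z_x=ux'mtv$, let $X$ be the lowest phrase containing $\pi$ such that $X^+$ begins to the left of $m$. It exists because the root has this property, and it is not a leaf. Let $Z$ be the segment formed by the child of $X$ containing $\pi$ and all later children. By the choice of $X$, the interval $Z^+$ is inside $mtv$. This factor has no sound redex, so $Z$ meets at most three tokens. Hence $X$ ends at most two tokens after the token of $\pi$. It follows that **$X^+$ begins to the left of $m$ and ends inside $m$.**

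Symmetrically, $z_t=uxmt'v$ has a phrase $Y$ containing $\pi$ such that **$Y^+$ begins inside $m$ and ends to the right of $m$.**

The first pattern lies in $ux'm$ and the second in $mt'v$. Both therefore occur in $z_{xt}=ux'mt'v$, and by locality $X$ and $Y$ are phrases of this sentence. They share $\pi$, but $X$ begins before $Y$ and ends before $Y$. This cannot happen in the unique derivation tree of $z_{xt}$. The claim is proved.

Let $y$ consist of $x$ and the $2c$ tokens on each side of it, or as many as there are. Then $|y|\le5c$, and by the claim every redex of $z$ lies in $y$. Writing $z=lyr$, we see that $l$ and $r$ are irreducible. □

**Lemma 7** The procedure $\mathcal L$ terminates with $R$ equal to the set of sound contractions, and then $H(R)$ generates $L(G)$.

*Proof.* Initially $R$ is admissible. By Lemma 5 only unsound contractions are deleted, so $R$ remains admissible. By Lemmas 5 and 6 a deletion takes place as long as an unsound contraction remains. This proves the first assertion.

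If $\langle a,t,b,e\rangle$ derives a terminal string $x$, then $axb\equiv atb$ and $e=\mathrm{last}(ax)$. This follows by induction on the derivation. Indeed, for a binary rule whose children derive $x_1$ and $x_2$, we have $e'=\mathrm{last}(ax_1)$ and

$$atb\equiv at_1t_2b\equiv ax_1t_2b\equiv ax_1x_2b.$$

Applying this to the start symbols gives $L(H(R))\subseteq L(G)$.

Conversely, let a segment of a sentence have label string $\alpha$, yield $x$ and context $a,b$. We show by induction on the length of $x$ that $\alpha$ derives a token $t$ with $\langle a,t,b,\mathrm{last}(ax)\rangle\Rightarrow^*x$.

If $x$ is a letter, take $t=x$. Otherwise split the segment into two, with yields $x_1$ and $x_2$, passing to descendants if it is a single node. The second segment has context $\mathrm{last}(ax_1),b$, and the induction hypothesis gives a token $t_2$ for it. Substituting $t_2$ for $x_2$ gives a sentence in which the first segment has context $a,\mathrm{first}(t_2b)$. There the induction hypothesis gives a token $t_1$.

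Now $\alpha$ derives $t_1t_2$. By Lemma 2 it also derives a token $t$, and $at_1t_2b\equiv atb$. This contraction has $2k+2\le c$ tokens on its left side, so it belongs to $R$. The corresponding binary rule completes the induction. Applying the result to the root gives $L(G)\subseteq L(H(R))$. □

**Lemma 8** The procedure $\mathcal L$ can be carried out in time $n^{O(k+1)}$.

*Proof.* There are at most $n^2+1$ tokens. Hence the numbers of contractions, views and instructions, and the size of $H(R)$, are all $n^{O(k+1)}$. The same bound holds for the number of rounds of each procedure, and for the time to compute a largest closed subset.

It remains to implement the two tests. Fix $y$, and write $l$ reversed on one tape and $r$ on another, using the tokens as letters. A deterministic two-tape automaton computes $h(l,y,r)$ as follows. It stores the current view and follows the chosen instruction. After a move it reads tokens until the view is complete again. It also remembers the last $c$ tokens read from each tape, and rejects if it finds a redex. After an answer it reads the rest of both tapes to finish this check. At most $2c$ consecutive moves read nothing, and these can be merged.

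This automaton has $n^{O(k+1)}$ states and is constructed without queries. The same holds for $h_\tau$, and for the restrictions of both functions to a given initial view. Each test therefore consists of $n^{O(k+1)}$ applications of Lemma 1.

A configuration found in this way has length $n^{O(k+1)}$, and each move shortens its context. So the number and the lengths of the resulting queries obey the same bound. □

Lemmas 7 and 8 give the main result.

**Theorem 2** There is a deterministic algorithm with the following property. Given $k$, characteristic examples of total length $n\ge2$ for an unknown $k$-local grammar $G$, and membership queries for $L(G)$, it outputs a context-free grammar for exactly $L(G)$ in time $n^{O(k+1)}$.

Sakamoto's teacher supplies at most $|P|$ examples. For fixed $k$ the time is then polynomial in the number of rules of $G$ and the length of a longest example. This applies to every class in Proposition 1, and $G$ need not be minimal. By Theorem 1, the exponent is optimal up to a constant factor.

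For a backwards-deterministic parenthesis target, with $k=0$, the output can also be made a parenthesis grammar. The final set $R$ tells whether two parenthesized substrings $x=x_1x_2$ and $x'$ of the examples are congruent: we look for the contraction $x_1x_2\to x'$. Label each internal node of the visible trees by its congruence class, read off the rules, and take the classes contained in $L(G)$ as start symbols. These rules respect $\equiv$, and by Lemma 2 they include an image of every rule of $G$. They therefore generate $L(G)$.

## 6 Concluding Remarks

We have answered the question at the end of [Sak95] for bounded context, operator precedence and unambiguous NTS grammars. The derivation trees need not be visible, and the learner need not recover them. It is enough that they are unique and locally determined, and Theorem 1 shows that neither property suffices alone.

Our bound refers to examples for a $k$-local grammar, which may be much larger than a smallest arbitrary grammar for the language. The same is true of the backwards-deterministic normal form in [Sak95]. We have not tried to minimize the constant in the exponent.

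Two questions remain. The grammar $H(R)$ may be ambiguous, and we do not know whether a $k$-local grammar can always be produced in polynomial time. Also, the phrases of a simple deterministic grammar may depend on an unbounded left context. It would be interesting to find one algorithm which covers both those grammars and the $k$-local ones.
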